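# Piecewise Linear Scale Models and Range-Free Subproblem Bounds for Multiplicative Problems with Real Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize a product of real powers of positive affine functions over a polytope with $m$ constraints. The known complexity bounds grow with the ranges of the factors. We give an algorithm whose number of linear and convex subproblems is governed instead by the size of certain coarse Pareto covers, which it computes itself. Let $\delta\le1$ be the tolerance relative to the exponents, and fix the search dimension $k$, which is at most the number of positive exponents. We derive bounds of the form $Q\,(\delta^{-1/2}\ln(2/\delta))^k$. For every real constraint matrix, $Q$ is polynomial in $m$ and in the logarithm of its optimally rescaled circuit imbalance. For packing or covering constraints in a box, $Q$ is polynomial in $m$ alone, provided that the factors with positive exponents are nonnegative on the box. For two variables per inequality, $Q$ is quasi-polynomial in $m$ alone. The last two bounds involve no condition number and no encoding length.

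**Key words:** *multiplicative problem, global optimization, approximate Pareto set, circuit imbalance, computational complexity*

**Mathematics Subject Classification:** *90C26, 90C60*

## 1 Introduction

We consider the problem

$$
(\mathrm{MP}):\quad \min\ f(x)=\prod_{j=1}^p t_j(x)^{\gamma_j}\quad\text{s.t.}\quad x\in X=\{x\in\mathbb R^n\mid Ax\le b\},
$$

where $t_j(x)=c_j^\top x+d_j$, $A\in\mathbb R^{m\times n}$, and all data are real. The set $X$ is nonempty and bounded, every $t_j$ is positive on $X$, and not all exponents vanish. A point $x\in X$ is *$\epsilon$-optimal* if $\ln f(x)\le\min_X\ln f+\epsilon$.

The problem is NP-hard already for two factors [11]. Methods with complexity guarantees fall into two groups. Let $[l_j^0,u_j^0]$ be the range of $t_j$ on $X$. The first group uses branch and bound. Jiao, Wang and Shen [9, Theorem 3.8] give the iteration bound

$$
2^{\sum_{j=1}^p\lceil\log_2(p\beta(u_j^0-l_j^0)/\epsilon)\rceil}-1,\qquad \beta=\max_j|\gamma_j|/l_j^0. \tag{1.1}
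$$

Zhang [20] uses convex subproblems and obtains the order $\epsilon^{-\bar p}$, where $\bar p$ is the number of positive exponents. His constant also depends on the ranges. The second group consists of the approximation schemes of Depetrini and Locatelli [5], Goyal and Ravi [7], and Mittal and Schulz [12]. For a fixed number of factors, they handle subclasses of (MP) with a number of linear programs polynomial in $1/\epsilon$ and in the logarithms of the ranges.

We remove the ranges from the bound. Put $k=\bar p-1$ if $\sum_j\gamma_j\ge0$ and $k=\bar p$ otherwise, so that $k\le p-1$. Let $\Gamma$ be the larger of $\sum_{\gamma_j>0}\gamma_j$ and $\sum_{\gamma_j<0}|\gamma_j|$, and let $\delta=\min\{1,\epsilon/\Gamma\}$. Theorem 3.3 shows that, for fixed $k\ge1$, every instance and every $K\ge2$, an $\epsilon$-optimal solution is found with

$$
O\Big(\big[mn\tau^2\big(m+\tau\ln K+\ln(1/\delta)\big)\,\delta^{-1/2}\big]^k\Big)
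$$

linear and convex subproblems. Here $\tau$ is the number of points needed to approximate certain Pareto sets, one for each constraint, within the factor $K$. It does not depend on $\epsilon$ or on the coefficients of the factors with negative exponents, and the algorithm need not know it. For fixed $k$, the count becomes $Q\,(\delta^{-1/2}\ln(2/\delta))^k$ with the following values of $Q$.

(i) For every real $A$, $Q$ is polynomial in $m$ and $\ln\kappa$, where $\kappa$ is the circuit imbalance of $A$ after any positive row scaling.

(ii) Suppose that $X$ is a box cut by a system in which every column has one sign, and that the factors with positive exponents are nonnegative on the box. Then $Q$ is polynomial in $m$.

(iii) If every row of $A$ has at most two nonzero entries, then $Q=2^{O(\log^3m)}$, with no further restriction on the factors.

In (ii) and (iii), the bound is independent of the magnitudes of all entries of $A$, $b$, $c_j$ and $d_j$. Like (1.1), our bounds count subproblems, not bit operations. Because of the factors in $m$, they are not smaller than the earlier bounds on every instance.

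Results of this kind are known in linear programming, from the work of Tardos [16], Vavasis and Ye [18], and Dadush et al. [3, 4]. Closest in spirit is the straight line complexity of Allamigeon et al. [2], of which $\tau$ is a multi-parameter relative. We take from [2, 18] the idea of crossing a long, nearly linear stretch in one step. Approximate Pareto sets are studied in [14]. Our subproblem is a variant of the parametrizations in [10, 20], and the rate $\delta^{-k/2}$ comes from a second-order estimate of the type used by Vavasis [17]. The main new step is Theorem 3.2. It shows that coarse information on the slacks confines a near-optimal image point to a few small boxes, for arbitrary signs of the exponents.

Section 2 constructs a piecewise linear model of the slacks. Section 3 gives the algorithm and its complexity. Section 4 proves (i)–(iii), and Section 5 concludes.

## 2 Piecewise Linear Scale Model

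We first make the problem homogeneous. Add the factor $t_0=1$ with exponent $\gamma_0=-\sum_{j=1}^p\gamma_j$, and put

$$
P=\{j\ge0\mid\gamma_j>0\},\quad N=\{j\ge0\mid\gamma_j<0\},\quad r=|P|=k+1,\quad w_j=|\gamma_j|/\Gamma .
$$

Then $\sum_Pw_j=\sum_Nw_j=1$. For $y=(x,x_0)$, define the linear forms

$$
t_0(y)=s_0(y)=x_0,\qquad t_j(y)=c_j^\top x+d_jx_0,\qquad s_i(y)=b_ix_0-A_ix,
$$

and write $t_P=(t_j)_{j\in P}$. The cone $\mathcal C=\{y\mid s_i(y)\ge0,\ 0\le i\le m\}$ is generated by $X\times\{1\}$. By Farkas' lemma,

$$
t_j=\sum_{i=0}^m\lambda_{ji}s_i\quad\text{for some }\lambda_{ji}\ge0. \tag{2.1}
$$

Let $I$ index the slacks $s_i$ that do not vanish identically on $\mathcal C$. It is found with $m$ linear programs. Put $E=\{y\mid s_i(y)=0,\ i\notin I\}$. Since $\mathcal C$ contains no line, the forms $s_i$, $i\in I$, span the dual space of $E$.

For $y\in\mathcal C\setminus\{0\}$, let

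$$
G(y)=\sum_{j\in N}w_j\ln t_j(y),\qquad F(y)=\sum_{j\in P}w_j\ln t_j(y)-G(y).
$$

The function $F$ is constant on rays, and $\Gamma F(x,1)=\ln f(x)$. Denote its minimum by $F^*$. It suffices to find $y$ with $F(y)\le F^*+\delta$.

Fix $j_0\in P$. We search in the $k$-dimensional logarithmic image space $Z=\{z\in\mathbb R^P\mid z_{j_0}=0\}$. To each $z\in Z$ belongs the convex program

$$
(\mathrm{CP}_z):\quad \Phi(z)=\min\Big\{\sum_{j\in P}w_jz_j-G(y)\ \Big|\ y\in\mathcal C,\ \sum_{j\in P}w_je^{-z_j}t_j(y)=1\Big\}.
$$

By homogeneity, $\Phi(z)$ is the minimum over $\mathcal C\setminus\{0\}$ of

$$
F_z(y)=\ln\sum_{j\in P}w_je^{-z_j}t_j(y)+\sum_{j\in P}w_jz_j-G(y).
$$

If $k=0$, then $F_z=F$ and one convex program solves (MP). From now on, $k\ge1$.

**Lemma 2.1.** (i) *We have $F\le F_z$, and hence $\Phi(z)\ge F^*$.*

(ii) *If $z$ lies in an axis-parallel cube in $Z$ of side $\mu$, then $\Phi(z')\le\Phi(z)+\mu^2/2$ for some corner $z'$ of the cube.*

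*Proof.* Part (i) follows from the concavity of the logarithm. For (ii), fix a minimizer $y$ of $F_z$ and put $g(z')=F_{z'}(y)$. The second derivative of $g$ in a direction $h$ is the variance of the entries of $h$ under a probability vector, so it is at most $\|h\|_\infty^2$. Since $z$ is a convex combination of the corners, some corner satisfies $\nabla g(z)^\top(z'-z)\le0$. Taylor's formula gives $\Phi(z')\le g(z')\le\Phi(z)+\mu^2/2$. □

For $i\in I$, consider the polyhedron

$$
U_i=\{u\in\mathbb R^P\mid t_P(y)\le u\text{ for some }y\in\mathcal C\text{ with }s_i(y)=1\}.
$$

It is nonempty, and all its points are positive.

**Definition 2.2.** A *$K$-cover* of $U_i$ is a finite set $V\subseteq U_i$ such that every $u\in U_i$ satisfies $v\le Ku$ for some $v\in V$. The *cover number* $\tau(K)$ is the least integer such that every $U_i$, $i\in I$, has a $K$-cover with at most $\tau(K)$ points.

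For $K>1$ this number is finite, since $U_i$ is the sum of a compact set of positive vectors and the nonnegative orthant. It is nonincreasing in $K$.

**Theorem 2.3.** *Let $K\ge2$ and $\tau=\tau(K)$. Without knowing $\tau$, one can compute a number $\bar K\le K^{8r\tau}$ and $\bar K$-covers $V_i$ of all the $U_i$, with $|V_i|\le2\tau$, by solving $O(mr^2(2\tau)^{r+1})$ linear programs.*

*Proof.* Fix $U=U_i$, and try the guesses $q=1,2,4,\dots$. For a guess $q$, put $T=2rq+1$, $L=K^T$ and $V=\emptyset$, and repeat the following two operations.

(a) Find $u\in U$ such that every $v\in V$ has an index $j$ with $u_j\le v_j/(2L^2)$. If there is none, return $V$, which is then a $2L^2$-cover.

(b) While some $j$ satisfies $\min\{u'_j\mid u'\in U,\ u'\le Ku\}<u_j/L$, replace $u$ by a minimizer. Then add $u$ to $V$.

Abandon the guess as soon as one run of (b) makes $T$ replacements, or $|V|>q$.

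We show that a guess $q\ge\tau$ is not abandoned. Let $V^*$ be a $K$-cover with at most $q$ points. Suppose that one run of (b) produces $u^0,\dots,u^T$. Label the step from $u^a$ by its index $j$ and by a point $v\in V^*$ with $v\le Ku^a$. Since $T>2rq$, three steps $a<a'<a''$ have the same label $(j,v)$. The point $v$ is feasible in step $a$, so $u_j^{a+1}\le v_j$. Every step multiplies $u_j$ by at most $K$, and step $a'$ divides it by more than $L$. Hence

$$
v_j\le Ku_j^{a''}<K^Tu_j^{a+1}/L\le v_j,
$$

a contradiction.

Thus a run of (b) starting from $u^0$ ends at a point $u\le K^{T-1}u^0$. Assign to $u$ a point $v^*\in V^*$ with $v^*\le Ku$. The stopping rule gives $u\le Lv^*$. If an earlier point $v\in V$ had been assigned the same $v^*$, then

$$
v\le Lv^*\le LKu\le L^2u^0,
$$

contrary to the choice of $u^0$ in (a). Therefore $|V|\le|V^*|\le q$.

The last guess satisfies $q\le2\tau-1$, so $2L^2\le K^{4rq+3}\le K^{8r\tau}$. Let $\bar K$ be the largest final value of $2L^2$ over $i\in I$.

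To carry out (a), list the vectors $\bar u$ with $\bar u_j\in\{v_j/(2L^2)\mid v\in V\}\cup\{\infty\}$ that satisfy the inequalities required in (a). For each of them, test whether $U$ has a point below $\bar u$. Every solution of (a) lies below such a vector, as one sees by rounding its coordinates up. So (a) takes at most $(q+1)^r$ linear programs, while (b) takes at most $rT$. Each is run at most $q+1$ times. Summing over the guesses and over $I$ gives the count. □

The *scale model* consists of the functions

$$
\psi_i(z)=\max_{v\in V_i}\min_{j\in P}e^{z_j}/v_j,\qquad i\in I,
$$

whose logarithms are piecewise linear. Write $e^z=(e^{z_j})_{j\in P}$. The model has two properties.

**(M1)** For each $z$, some $y^i\in\mathcal C$ satisfies $s_i(y^i)=\psi_i(z)$ and $t_P(y^i)\le e^z$.

**(M2)** If $y\in\mathcal C$ and $t_P(y)\le e^z$, then $0\le s_i(y)\le\bar K\psi_i(z)$.

For (M1), take a point of $\mathcal C$ that witnesses $v\in U_i$ for the maximizing $v$, and multiply it by $\psi_i(z)$. For (M2) with $s_i(y)>0$, apply the covering property to $e^z/s_i(y)\in U_i$.

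Finally, append the $r$ factors $t_j$, $j\in P$, to the list of forms $s_i$ under new indices. For an appended form $s_i=t_j$, put $\psi_i(z)=e^{z_j}$. Call the enlarged index set $\bar I$, and let $M=|\bar I|\le m+1+r$. Property (M2) holds for all $i\in\bar I$.

## 3 Algorithm and its Complexity Analysis

We cover $Z$ by polyhedra, show that only small neighborhoods of finitely many points need to be searched, and then state the algorithm. We use the standard fact that $H$ affine functions on $\mathbb R^d$ have at most $(2H+1)^d$ sign patterns. The letter $C$ denotes absolute constants.

### 3.1 Partition rule

First cut $Z$ by the hyperplanes

$$
z_j-z_{j'}=\ln(v_j/v'_{j'}),\qquad j\ne j',\quad v,v'\in V_i,\quad i\in I.
$$

There are at most $2(m+1)r^2\tau^2$ of them. Each closed full-dimensional cell is described by inequalities $z_j-z_{j'}\le\theta'_{jj'}$, where at least one of $\theta'_{jj'}$ and $\theta'_{j'j}$ is finite for every pair. On a cell, for each $i$, the numbers $e^{z_j}/v_j$ with $v\in V_i$ keep their order. Hence there are constants $a_i>0$ and indices $j(i)\in P$ such that

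$$
\psi_i(z)=a_ie^{z_{j(i)}}\quad\text{on the cell},\qquad i\in\bar I. \tag{3.1}
$$

Next we subdivide each cell. Let $\nu=\dim E\le n+1$, and regard the forms $s_i$ on $E$ as vectors in $\mathbb R^\nu$. For a $\nu$-subset $B\subseteq\bar I$, put

$$
\omega_B(z)=\det(s_i:i\in B)^2\prod_{i\in B}\psi_i(z)^{-2}.
$$

The *type* of $B$ is the vector $\alpha$ with $\alpha_j=|\{i\in B\mid j(i)=j\}|$. There are at most $(n+2)^k$ types. Grouping the terms of the Cauchy–Binet formula by type gives

$$
\det\sum_{i\in\bar I}\psi_i(z)^{-2}s_is_i^\top=\sum_B\omega_B(z)=\sum_\alpha D_\alpha e^{-2\alpha^\top z}. \tag{3.2}
$$

This is a nonzero polynomial in the variables $e^{-2z_j}$. Its coefficients $D_\alpha\ge0$ are computed by interpolation.

For every $\alpha$ with $D_\alpha>0$, define

$$
\theta_{jj'}=\min\Big\{\theta'_{jj'},\ \tfrac12\ln\frac{D_\alpha}{D_{\alpha-\mathbf e_j+\mathbf e_{j'}}}\Big\},\qquad j\ne j'.
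$$

Here $\mathbf e_j$ is a unit vector, and the second term is $+\infty$ if its denominator is zero or undefined. We call the polyhedron $\{z\in Z\mid z_j-z_{j'}\le\theta_{jj'},\ j\ne j'\}$ a *chart*. The charts cover $Z$: given $z$, choose a cell that contains it and a type whose term in (3.2) is largest at $z$.

**Lemma 3.1.** *Every chart admits a basis $(s_i)_{i\in B}$ of the dual of $E$ with the following property. Write $s_{i'}=\sum_{i\in B}g_{i'i}s_i$ for $i'\in\bar I$, and put $\rho_{i'i}(z)=|g_{i'i}|\psi_i(z)/\psi_{i'}(z)$. If $j=j(i)$ differs from $j'=j(i')$, then on the chart*

$$
\rho_{i'i}(z)\le2^{M/2}\exp(z_j-z_{j'}-\theta_{jj'}).
$$

*Proof.* Let $\alpha$ be the type of the chart, and let $B$ maximize $\omega_B$ among the sets of type $\alpha$. By (3.1), this choice does not depend on $z$. Moreover $\omega_B(z)\ge2^{-M}D_\alpha e^{-2\alpha^\top z}>0$, so $B$ is a basis.

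If $i'\in B$, then $g_{i'i}=0$. Otherwise, $B'=(B\setminus\{i\})\cup\{i'\}$ has type $\alpha'=\alpha-\mathbf e_j+\mathbf e_{j'}$, and Cramer's rule gives

$$
\rho_{i'i}(z)^2=\frac{\omega_{B'}(z)}{\omega_B(z)}\le2^M\frac{D_{\alpha'}}{D_\alpha}e^{2(z_j-z_{j'})}.
$$

The definition of $\theta_{jj'}$ completes the proof. □

### 3.2 Reduction of the image space

Take a chart and a spanning tree on $P$, with each edge oriented as an arc $(j,j')$ for which $\theta_{jj'}<\infty$. The equations $z_j-z_{j'}=\theta_{jj'}$ on the arcs determine one point of $Z$, which we call an *anchor*. By Cayley's formula, a chart has at most $2^kr^{k-1}$ anchors. So the total number of anchors is at most

$$
(Cr^3mn\tau^2)^k. \tag{3.3}
$$

Put $\Lambda=\ln\big(4M^22^{M/2}\bar K/\delta\big)$.

**Theorem 3.2.** *There are an anchor $z^0$ and a point $z\in Z$ with $\|z-z^0\|_\infty\le k\Lambda$ and $\Phi(z)\le F^*+\delta/4$.*

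*Proof.* Let $y^*$ minimize $F$, scaled so that $t_{j_0}(y^*)=1$, and let $z^*=\ln t_P(y^*)$. Choose a chart that contains $z^*$. Call an ordered pair $(j,j')$ *near* if $z_j^*-z_{j'}^*>\theta_{jj'}-\Lambda$. Let $\Omega\subseteq Z$ be the polyhedron defined by

$$
\begin{aligned}
z_j-z_{j'}&=z_j^*-z_{j'}^*&&\text{for near pairs},\\
z_j-z_{j'}&\le\theta_{jj'}-\Lambda&&\text{for all other pairs}.
\end{aligned}
$$

It contains $z^*$ and lies in the chart. It contains no line, because every difference $z_j-z_{j'}$ is bounded on at least one side.

Fix $z\in\Omega$ and put $h=z-z^*$. We move $y^*$ to a feasible point suited to $z$. With the basis $B$ of Lemma 3.1, define $y'\in E$ by $s_i(y')=e^{h_{j(i)}}s_i(y^*)$ for $i\in B$. For every $i'\in\bar I$,

$$
s_{i'}(y')-e^{h_{j(i')}}s_{i'}(y^*)=\sum_{i\in B}g_{i'i}\,s_i(y^*)\big(e^{h_{j(i)}}-e^{h_{j(i')}}\big).
$$

The $i$th term vanishes if $j(i)=j(i')$ or if $(j(i),j(i'))$ is near. Otherwise, by (M2) at $z^*$ and (3.1), its absolute value is at most

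$$
\bar K\,|\rho_{i'i}(z)-\rho_{i'i}(z^*)|\,\psi_{i'}(z).
$$

In this case both values of $\rho_{i'i}$ lie in $[0,2^{M/2}e^{-\Lambda}]$, by Lemma 3.1. With $\eta=M\bar K2^{M/2}e^{-\Lambda}=\delta/(4M)$, we obtain

$$
\big|s_i(y')-e^{h_{j(i)}}s_i(y^*)\big|\le\eta\,\psi_i(z),\qquad i\in\bar I. \tag{3.4}
$$

The point $y'$ may be infeasible. To repair it, take the points $y^i$ given by (M1) at $z$, and put $y''=y'+\eta\sum_{i\in I}y^i$. Applying (3.4) to the slacks and to the appended factors gives

$$
s_i(y'')\ge e^{h_{j(i)}}s_i(y^*)\quad(i\in I),\qquad t_j(y'')\le(1+M\eta)e^{z_j}\quad(j\in P).
$$

In particular, $y''\in\mathcal C\setminus\{0\}$. For $j\in N$, (2.1) and the concavity of the logarithm give

$$
\ln t_j(y'')\ge\ln t_j(y^*)+\sum_{i\in I}\frac{\lambda_{ji}s_i(y^*)}{t_j(y^*)}\,h_{j(i)}.
$$

We insert these estimates into $F_z(y'')$ and use $F^*=\sum_Pw_jz_j^*-G(y^*)$. This yields a linear function $\ell$, independent of $z$, such that

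$$
\Phi(z)\le F^*+\delta/4+\ell(z-z^*)\qquad\text{for all }z\in\Omega.
$$

Since $\Phi\ge F^*$, the function $\ell(z-z^*)$ is bounded below on $\Omega$. It therefore attains its minimum at a vertex $z$ of $\Omega$. This minimum is at most $0$, so $\Phi(z)\le F^*+\delta/4$.

The constraints active at this vertex have rank $k$, so their pairs contain a spanning tree on $P$. On every arc of this tree, $\theta_{jj'}$ is finite and $\theta_{jj'}-\Lambda\le z_j-z_{j'}\le\theta_{jj'}$. Summing along the tree paths from $j_0$ shows that $z$ is within $k\Lambda$ of the corresponding anchor. □

### 3.3 Image space algorithm

The input is an instance of (MP), a tolerance $\epsilon>0$ and a number $K\ge2$.

**Step 0.** Compute $I$ and $E$, and set $\mu=\sqrt{\delta/2}$.

**Step 1.** Compute $\bar K$ and the covers $V_i$ as in Theorem 2.3.

**Step 2.** List the cells, the coefficients in (3.2), the charts and their anchors.

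**Step 3.** For every anchor $z^0$ and every integer vector $g\in Z$ with $\|g\|_\infty\le\lceil k\Lambda/\mu\rceil$, put $z=z^0+\mu g$. Find a feasible point of $(\mathrm{CP}_z)$ whose value is at most $\Phi(z)+\delta/2$.

**Step 4.** Among the points $y=(x,x_0)$ found in Step 3, choose one with the least value of $F$, and return $x/x_0$.

### 3.4 Global optimality and computational complexity

**Theorem 3.3.** *Let $k\ge1$, $K\ge2$ and $\tau=\tau(K)$. The algorithm returns an $\epsilon$-optimal solution of (MP) after solving at most*

$$
\Big[C(k+1)^5\,mn\,\tau^2\,\big(m+\tau\ln K+\ln(1/\delta)\big)\,\delta^{-1/2}\Big]^k \tag{3.5}
$$

*linear and convex programs, each with $O(n+k)$ variables and $O(m+k)$ linear constraints. For fixed $k$, the number of other real operations, including evaluations of $\exp$ and $\ln$, is polynomial in $p$ and in (3.5).*

*Proof.* By Theorem 3.2 and Lemma 2.1(ii), some point $z$ in Step 3 satisfies $\Phi(z)\le F^*+\delta/2$. The point $y$ computed there satisfies $F(y)\le F_z(y)\le F^*+\delta$. Since $\Gamma\delta\le\epsilon$, the output is $\epsilon$-optimal.

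Step 3 solves at most $(2k\Lambda/\mu+3)^k$ programs per anchor, and

$$
\Lambda=O\big(m+r\tau\ln K+\ln(1/\delta)\big).
$$

Together with (3.3), this gives (3.5). Steps 0 and 1 solve $O(mr^2(2\tau)^{k+2})$ linear programs. These are absorbed in (3.5), since $k+2\le3k$.

The remaining work consists of linear algebra, enumerating a hyperplane arrangement in $\mathbb R^k$, interpolating polynomials of degree at most $n+1$ in $k$ variables, listing trees and grid points, and evaluating $F$. Each of these takes polynomially many operations for fixed $k$. □

**Remark 3.4.** The output is correct for every $K\ge2$. If a good value is unknown, interleave the runs with $K=2^{2^i}$, $i\ge1$, and give run $i$ a share of the subproblems proportional to $i^{-2}$. Since $\tau(K)$ is nonincreasing, this attains (3.5) for all $K$ at once, up to a factor $O((\ln\ln8K)^2)$ and a change of $C$.

## 4 Bounds for Three Classes of Constraints

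We now estimate the cover number. The algorithm is the same in all three cases.

### 4.1 Arbitrary real matrices

An *elementary vector* of $W=\{Ax\mid x\in\mathbb R^n\}$ is a nonzero vector of $W$ with inclusion-minimal support. The *circuit imbalance* $\kappa(A)$ is the largest absolute ratio of two nonzero entries of an elementary vector [3]. Every $h\in W$ has a *conformal decomposition* [15]: it is a sum of at most $m$ elementary vectors whose nonzero entries have the same signs as the corresponding entries of $h$.

**Theorem 4.1.** *If $\kappa\ge\kappa(DA)$ for some positive diagonal matrix $D$, then*

$$
\tau(6m^3\kappa^2)\le(r^2m^2+1)^k(m^r+1).
$$

*Proof.* Scaling a constraint only multiplies its set $U_i$ by a constant, so we may take $D$ to be the identity. Identify $X$ with the set of slack vectors $S=(b+W)\cap\mathbb R^m_+$, with the convention $s_0=1$. Fix $l\in I$. It suffices to cover the vectors $u/s_l$, where $s\in S$, $s_l>0$ and $u=t_P(s)$.

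For $1\le i\le m$, put $\bar u_i=\min_{j\in P}u_j/\lambda_{ji}\in(0,\infty]$. Then $s_i\le\bar u_i$ by (2.1). Let $\pi$ order the indices by increasing $\bar u_i$, with ties broken by index. This order is determined by the signs of at most $\binom r2m^2$ affine functions of the $k$ numbers $\ln(u_j/u_{j_0})$. Hence at most $(r^2m^2+1)^k$ orders occur.

Let $s^\pi$ be the lexicographically least point of $S$ in the order $\pi$. Decompose $s^\pi-s$ conformally. For each summand $g$ we have $s^\pi-g\in S$, so the first nonzero entry of $g$ is negative. Thus every positive entry $g_i$ is at most $\kappa|g_{i'}|$ for some earlier index $i'$ with $g_{i'}<0$. The negative entries of all summands at $i'$ have total absolute value at most $s_{i'}$. Therefore

$$
s_i^\pi\le s_i+\kappa\sum_{i'\text{ before }i}s_{i'}\le m\kappa\,\bar u_i,\qquad\text{and so}\qquad t_P(s^\pi)\le2m^2\kappa\,u.
$$

If $s_l^\pi\ge s_l/2$, which includes the case $l=0$, then $t_P(s^\pi)/s_l^\pi\le4m^2\kappa\,u/s_l$.

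Otherwise, decompose $s-s^\pi$ conformally. One summand $g$ satisfies

$$
g_l\ge s_l/(2m),\qquad s^\pi+g\in S,\qquad g\le s.
$$

Define its *signature* by $\sigma_j=\max\{\lambda_{ji}\mid g_i>0\}$ for $j\in P$. There are at most $m^r$ signatures. At an index $i$ attaining the maximum, $\sigma_jg_l\le\kappa\lambda_{ji}g_i\le\kappa u_j$.

For each pair $(\pi,\sigma)$ that occurs, fix an elementary vector $g'$ of signature $\sigma$ that maximizes $g'_l$ subject to $s'=s^\pi+g'\in S$. It exists because $S$ is compact and the elementary vectors lie on finitely many rays. Then $s'_l\ge g'_l\ge g_l$, and

$$
\frac{t_j(s')}{s'_l}\le\frac{t_j(s^\pi)}{g_l}+m\kappa\sigma_j\le\frac{3m^2\kappa^2u_j}{g_l}\le6m^3\kappa^2\,\frac{u_j}{s_l}.
$$

Thus one point for each $\pi$ and one for each $(\pi,\sigma)$ form the required cover. □

### 4.2 Bounds without a condition number

Fix a representation (2.1) and an index $l\in I$. For a parameter $\chi=(u,x_0,\zeta)\in\mathbb R_+^{r+2}$, consider the following system in $x$:

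$$
\Sigma_l(\chi):\qquad s_l(x,x_0)\ge\zeta,\qquad s_i(x,x_0)\ge0,\quad \lambda_{ji}s_i(x,x_0)\le u_j\quad(0\le i\le m,\ j\in P).
$$

It has $m'=O(mr)$ inequalities. Their coefficients are constant, and their right-hand sides are linear in $\chi$.

Say that $\Sigma_l$ is *decided in $q$ rounds of width $H$* if its solvability is determined by $q$ successive tests of the following kind. Each test reads the signs of at most $H$ linear forms in $\chi$, and these forms depend on $\chi$ only through the earlier signs. Counting regions round by round, as we do next, is a familiar device in parametric optimization.

**Lemma 4.2.** *If every $\Sigma_l$ is decided in $q$ rounds of width $H$, then for $K_0=(m+1)(r+2)$,*

$$
\tau(K_0)\le(2H+1)^{(r+2)q}(qH+r+2)^{r+1}.
$$

*Proof.* The tests have at most $(2H+1)^{(r+2)q}$ outcomes. The closure of the set of parameters with a given outcome is a cone in $\mathbb R_+^{r+2}$ with at most $qH+r+2$ linear constraints. It therefore has at most $(qH+r+2)^{r+1}$ extreme rays.

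Keep the cones of the solvable outcomes. The solvable parameters form a polyhedron, which is closed, so all points of these cones are solvable. For each of their extreme rays that has a generator $(u',x_0',1)$, put $(m+1)u'$ into $V$. By (2.1), a solution of the corresponding system gives $y\in\mathcal C$ with $s_l(y)\ge1$ and $t_P(y)\le(m+1)u'$. Hence $V\subseteq U_l$.

If $u\in U_l$, then $(u,x_0,1)$ is solvable for some $x_0$. By Carathéodory's theorem, it is a sum of at most $r+2$ vectors on extreme rays of its cone. One of them has last coordinate at least $1/(r+2)$. All of them are nonnegative, so the generator of this ray satisfies $u'\le(r+2)u$. Thus $V$ is a $K_0$-cover. □

**Theorem 4.3.** *Let $X=\{x\mid\underline x\le x\le\bar x,\ A'x\le b'\}$, where each column of $A'$ is nonnegative or nonpositive and $m$ counts all the inequalities. If every factor with a positive exponent is nonnegative on the box $[\underline x,\bar x]$, then $\tau(K_0)\le(mr)^{O(r)}$.*

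*Proof.* After changing the signs of some variables, $A'\ge0$. For $j\in P$, choose (2.1) so that it involves only $s_0$ and the slacks of the box. Then $\Sigma_l(\chi)$ consists of conditions on $\chi$ alone, bounds on single variables, and upper bounds on linear forms with nonnegative coefficients.

Such a system is solvable exactly when the vector of the largest lower bounds solves it. One round finds the largest lower bound of each variable, and a second round checks all the inequalities. Lemma 4.2 applies with $q=2$ and $H=O(mr^2)$. □

The next proof uses the doubling of variables from [6] and the doubling of walks from [8, 13].

**Theorem 4.4.** *If every row of $A$ has at most two nonzero entries, then $\tau(K_0)\le2^{O(r\log^3(mr))}$.*

*Proof.* Every inequality of $\Sigma_l(\chi)$ involves at most two variables. Those without variables are checked in one round. Write each of the others as $av+a'v'\le\beta'$, where $a,a'>0$ and $v,v'\in\{\pm x_1,\dots,\pm x_n\}$, allowing $v=v'$. Introduce $2n$ independent unknowns $\xi_v$, and replace the inequality by

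$$
a\xi_v\le a'\xi_{-v'}+\beta',\qquad a'\xi_{v'}\le a\xi_{-v}+\beta'.
$$

This preserves solvability: use $\xi_v=v$ in one direction and $v=(\xi_v-\xi_{-v})/2$ in the other.

Each new inequality has the form $\xi_{v'}\le\phi(\xi_v)$, where $\phi$ is affine with a constant positive slope and an intercept linear in $\chi$. Regard it as an arc from $v$ to $v'$. Composing the maps along a walk gives a valid inequality of the same form. Let $\phi^a_{vv'}$ be the minimum of the maps of all walks from $v$ to $v'$ with at most $2^a$ arcs. The empty walk is allowed, and the minimum is $+\infty$ if there is no walk. Put $a^*=\lceil\log_22n\rceil$.

By Farkas' lemma, an unsolvable system has a nonnegative generalized circulation of negative cost. Every generalized circulation is a sum of circulations on unit-gain cycles and on pairs of cycles joined by a possibly empty path [19]. Hence the system is unsolvable exactly when, for some $v,v'$, the system

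$$
\xi_v\le\phi^{a^*}_{vv}(\xi_v),\qquad \xi_{v'}\le\phi^{a^*}_{vv'}(\xi_v),\qquad \xi_{v'}\le\phi^{a^*}_{v'v'}(\xi_{v'}) \tag{4.1}
$$

is unsolvable.

The finite functions $\phi^a_{vv'}$ are increasing, concave and piecewise linear, and

$$
\phi^{a+1}_{vv'}=\min_{v''}\ \phi^a_{v''v'}\circ\phi^a_{vv''}.
$$

For such functions, the number of pieces of a composition or of a minimum is at most the sum of the numbers of pieces. So for every $\chi$ and every $a\le a^*$, each $\phi^a_{vv'}$ has at most $J=(2m'+1)(4n)^{a^*}$ pieces.

Suppose that a walk is known for each piece at level $a$. Every piece of $\phi^{a+1}_{vv'}$ comes from one of at most $2nJ^2$ concatenations of these walks. The slopes are known. The lower envelope is therefore determined by the signs of linear forms in the intercepts: one for each pair of lines with equal slopes, and one for each triple with distinct slopes. Thus one round of width $(nJ)^{O(1)}$ finds all pieces at level $a+1$. The same argument applied to the arcs finds the pieces at level $0$.

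Finally, (4.1) has at most $3J$ linear inequalities in at most two unknowns. It is unsolvable exactly when some minimal positive dependency of at most three rows has a negative right-hand side. One more round decides this. Lemma 4.2 now applies with $q=O(\log2n)$ and $\log H=O(\log(mr)+\log^22n)$. Since $X$ is bounded, $n<m$, and the bound follows. □

Inserting Theorems 4.1, 4.3 and 4.4 into Theorem 3.3 gives the bounds announced in the introduction.

**Corollary 4.5.** *Let $k\ge1$ and $r=k+1$. The algorithm finds an $\epsilon$-optimal solution of (MP) with at most the following numbers of subproblems.*

(i) *For any real $A$, with $\kappa$ as in Theorem 4.1 and $K=6m^3\kappa^2$:*
$$
(mr)^{O(k^2)}\big(\delta^{-1/2}\ln(2\kappa/\delta)\big)^k .
$$

(ii) *Under the assumptions of Theorem 4.3, with $K=K_0$:*
$$
(mr)^{O(k^2)}\big(\delta^{-1/2}\ln(2/\delta)\big)^k .
$$

(iii) *For at most two variables per inequality, with $K=K_0$:*
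$$
2^{O(k^2\log^3(mr))}\big(\delta^{-1/2}\ln(2/\delta)\big)^k .
$$

*All implied constants are absolute.*

## 5 Conclusion

We have replaced the bound (1.1) by one that depends on a coarse cover number in place of the ranges of the factors. For fixed exponents, its order in the tolerance is $\epsilon^{-k/2}$ up to a logarithmic factor, where $k\le\min\{\bar p,p-1\}$. For every real matrix, the resulting number of subproblems is bounded independently of $b$, $c_j$ and $d_j$. For the two classes in Section 4.2, it is also bounded independently of the magnitudes of the entries of $A$.

We do not claim that the cover number is always small. Its one-parameter relative is exponential for the linear programs of [1]. We also leave open whether two variables per inequality admit a polynomial bound, and whether the degree $O(k^2)$ in Corollary 4.5 can be lowered to $O(k)$.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.* 2 (2018) 140–178.

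[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L.A. Végh, Interior point methods are not worse than simplex, in *Proc. FOCS*, 2022.

[3] D. Dadush, S. Huiberts, B. Natura and L.A. Végh, A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix, *Math. Program.* 204 (2024) 135–206.

[4] D. Dadush, Z.K. Koh, B. Natura, N. Olver and L.A. Végh, A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column, in *Proc. STOC*, 2024.

[5] D. Depetrini and M. Locatelli, Approximation of linear fractional-multiplicative problems, *Math. Program.* 128 (2011) 437–443.

[6] H. Edelsbrunner, G. Rote and E. Welzl, Testing the necklace condition for shortest tours and optimal factors in the plane, *Theoret. Comput. Sci.* 66 (1989) 157–180.

[7] V. Goyal and R. Ravi, An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set, *Oper. Res. Lett.* 41 (2013) 191–196.

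[8] D. Gusfield, *Sensitivity Analysis for Combinatorial Optimization*, Ph.D. thesis, University of California, Berkeley, 1980.

[9] H. Jiao, W. Wang and P. Shen, Piecewise linear relaxation method for globally solving a class of multiplicative problems, *Pac. J. Optim.* 19 (2023) 97–118.

[10] T. Kuno, Y. Yajima and H. Konno, An outer approximation method for minimizing the product of several convex functions on a convex set, *J. Global Optim.* 3 (1993) 325–335.

[11] T. Matsui, NP-hardness of linear multiplicative programming and related problems, *J. Global Optim.* 9 (1996) 113–119.

[12] S. Mittal and A.S. Schulz, An FPTAS for optimizing a class of low-rank functions over a polytope, *Math. Program.* 141 (2013) 103–120.

[13] C.G. Nelson, *An $n^{\log n}$ Algorithm for the Two-Variable-per-Constraint Linear Programming Satisfiability Problem*, Technical report, Stanford University, 1978.

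[14] C.H. Papadimitriou and M. Yannakakis, On the approximability of trade-offs and optimal access of web sources, in *Proc. FOCS*, 2000.

[15] R.T. Rockafellar, The elementary vectors of a subspace of $R^N$, in *Combinatorial Mathematics and its Applications*, University of North Carolina Press, 1969, pp. 104–127.

[16] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, *Oper. Res.* 34 (1986) 250–256.

[17] S.A. Vavasis, Approximation algorithms for indefinite quadratic programming, *Math. Program.* 57 (1992) 279–311.

[18] S.A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Math. Program.* 74 (1996) 79–120.

[19] K.D. Wayne, A polynomial combinatorial algorithm for generalized minimum cost flow, *Math. Oper. Res.* 27 (2002) 445–459.

[20] B. Zhang, Outer-space branch-and-bound algorithm for generalized linear multiplicative programs, arXiv:2312.15384.
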